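\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\defstyle}[1]{\textbf{#1}}
\newcommand{\ppml}{\mathsf{PPML}}
\newcommand{\bml}{\mathsf{BML}}
\newcommand{\gml}{\mathsf{GML}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\tgt}{\mathrm{tgt}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\cK}{\mathbf{K}}
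\newcommand{\cL}{\mathbf{L}}
\newcommand{\cM}{\mathbf{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}
\newcommand{\vval}{\Vdash_{\mathrm{val}}}

\title{Frame Definability for Path Predicate Modal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The atoms of Path Predicate Modal Logic ($\ppml$) are relations of arbitrary arity, read along the path that a formula traverses. We ask which classes of Kripke frames this logic defines, where a formula is valid on a frame if it holds at every point under every interpretation of its atoms. We prove that binary atoms always suffice, and that the definable classes are exactly those defined by graded modal formulas in which counting occurs only negatively. For $2\leq j<k$, lowering the arity from $k$ to $j$ costs a tower of $k-j$ exponentials, and this height is optimal. Unary atoms do not suffice. On the other side, $\ppml$ misses a first-order class that is definable in graded modal logic and closed under bounded morphic images. Finally, we characterize the definable elementary classes by a Goldblatt--Thomason-style theorem based on ultrafilters over edges.
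\end{abstract}

\section{Introduction}
\label{sec:intro}

A modal language can be used to describe models or to describe frames. For Basic Modal Logic ($\bml$), the first use is accounted for by van Benthem's characterization theorem. The second is accounted for by the theorem of Goldblatt and Thomason~\cite{GT75}: an elementary class of frames is definable if and only if it is closed under generated subframes, disjoint unions and bounded morphic images, and reflects ultrafilter extensions (see, e.g.,~\cite{BRV01}). Versions of this theorem are known for hybrid languages~\cite{tenCate05}, for Graded Modal Logic ($\gml$)~\cite{SanoMa10} and, more recently, for languages with boundedly many variables~\cite{Zeng26}.

Path Predicate Modal Logic ($\ppml$) was proposed by Figueira and Goren-Roig~\cite{FG} as an abstraction of data-aware query languages. It keeps the syntax of $\bml$, but an atom may have any arity $k$, and is then tested on the last $k$ points visited. Fervari, Figueira, Goren-Roig and Torres~\cite{FFGT26} developed saturation, ultrafilter extensions and a van Benthem theorem for it. Both papers work at the level of models. To our knowledge, the frames that $\ppml$ defines have not been studied.

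Arity does make a difference at that level. Take McKinsey's axiom
\[
\Box\Diamond R\to\Diamond\Box R .
\]
For unary $R$, this is the textbook formula without a first-order correspondent. For binary $R$, it says exactly that every point has a successor with at most one successor. This is the condition behind the McKinsey--Lemmon logic, and it follows from~\cite{GH07} that no set of $\bml$-formulas defines it. Since validity of a formula with $k$-ary atoms quantifies over $k$-ary relations, one may expect each further argument place to define new classes. We show that it does not. The second argument place amounts to the ability to count successors, with one polarity only, and all further places contribute only succinctness.

\paragraph{Outline and Contributions.}
In Sec.~\ref{sec:ppml} we define frame validity by truth at all points. Requiring truth at all sequences, in the spirit of~\cite{FFGT26}, yields the same definable classes among those closed under disjoint unions (Prop.~\ref{prop:val}).

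In Sec.~\ref{sec:collapse} we prove that $\ppml$, its binary fragment, and the fragment $\gml^-$ of $\gml$ with only negative counting define the same classes, formula by formula (Thm.~\ref{th:collapse}). The main step adapts an idea from variable elimination in the fluted fragment~\cite{PST19,PH21,Kojelis}, namely that the atoms holding of the extensions of a tuple can be reassigned independently for each tuple. Here the reduction must leave an arbitrary frame intact and must control the polarity of counting. We show that each argument place removed costs one exponential in the worst case (Thm.~\ref{th:lower}). We also deduce that decidability and the finite model property transfer from $\bml$ to $\ppml$ over every class of frames axiomatized in first-order logic without equality (Cor.~\ref{cor:transfer}).

In Sec.~\ref{sec:between} we show that both of the following inclusions are strict, already for classes defined by one first-order sentence (Thm.~\ref{th:symbols} and Thm.~\ref{th:graded}):
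\[
\bml\text{-definable}\ \subsetneq\ \ppml\text{-definable}\ \subsetneq\
\begin{array}{c}\gml\text{-definable and closed under}\\ \text{bounded morphic images.}\end{array}
\]

Finally, in Sec.~\ref{sec:gt} we characterize the $\ppml$-definable elementary classes (Thm.~\ref{th:gt}). The classical statement fails both with the usual ultrafilter extension and with the one of~\cite{FFGT26}. We use instead a multigraph whose edges are the ultrafilters over the accessibility relation. The resulting closure condition is modeled on the ultrafilter morphic images of~\cite{tenCate05} and the graded ultrafilter images of~\cite{SanoMa10}, and the saturation argument follows van Benthem~\cite{vB93}. Sec.~\ref{sec:final} lists some open questions.

\section{$\ppml$ and Frame Validity}
\label{sec:ppml}

We begin with the languages to be compared. It is convenient to present all of them as fragments of the graded extension of $\ppml$, which already appears in~\cite{FG}.

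\subsection{The Languages}

\paragraph{Preliminaries.}
A \defstyle{frame} is a pair $\fF=(A,E)$ with $A\neq\emptyset$ and $E\subseteq A^2$. We write $a\prec b$ for $(a,b)\in E$ and call $b$ a \defstyle{successor} of $a$. Generated subframes, disjoint unions (of nonempty families) and bounded morphisms are as in~\cite{BRV01}. A class of frames is \defstyle{elementary} if it is axiomatized by a set of first-order sentences in $E$ and equality.

Fix countably many relation symbols of each positive arity, all different from $E$. A \defstyle{model} $\mA$ over $\fF$ assigns a set $R^\mA\subseteq A^r$ to each symbol $R$ of arity $r$. As in~\cite{FFGT26}, a \defstyle{valuation} is a nonempty finite sequence $s$ of points, $\last(s)$ is its last entry, and $\last_k(s)$ consists of its last $k$ entries. A valuation $a_1\ldots a_n$ is a \defstyle{chain} if $a_i\prec a_{i+1}$ for all $i<n$. We put $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$.

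\paragraph{Syntax and Semantics.}
Formulas are given by
\[
\phi::=\top\mid\bot\mid R\mid\neg\phi\mid\phi\land\phi\mid\phi\lor\phi\mid\Box\phi\mid\Diamond_n\phi\qquad(n\geq1).
\]
The Boolean connectives have their usual meaning and, for $R$ of arity $r$,
\[
\begin{array}{lcl}
\mA,s\models R&\text{iff}&r\leq|s|\text{ and }\last_r(s)\in R^\mA,\\
\mA,s\models\Box\phi&\text{iff}&\mA,sb\models\phi\text{ for all successors $b$ of }\last(s),\\
\mA,s\models\Diamond_n\phi&\text{iff}&\mA,sb\models\phi\text{ for at least $n$ successors $b$ of }\last(s).
\end{array}
\]
We omit $\mA$ when it is clear, and write $\Diamond$ for $\Diamond_1$. A formula belongs to $\ppml$ if all its grades $n$ are $1$, to $\gml$ if all its symbols are unary, and to $\bml$ if both conditions hold. It has \defstyle{arity at most $k$} if all its symbols do. Its \defstyle{size} $|\phi|$ is the number of nodes in its syntax tree, where $\Diamond_n$ counts as $n$ nodes. The \defstyle{depth} of an occurrence of a subformula is the number of modalities above it. We call a formula \defstyle{modal} if it begins with $\Box$ or $\Diamond_n$.

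\begin{definition}
A formula is \defstyle{c-positive} (positive in counting) if negation is applied only to relation symbols. The language $\gml^-$ consists of the negations of c-positive $\gml$-formulas.
\end{definition}

Pushing negations inwards turns any $\ppml$-formula into a c-positive one of at most twice the size. This procedure is not available in $\gml$, since the grammar has no dual of $\Diamond_n$ for $n\geq2$.

A formula is \defstyle{well nested}~\cite{FG} if every symbol of arity $r$ occurs only at depth at least $r-1$. When evaluation starts at a single point, an occurrence that violates this condition is false. Hence every formula agrees at all points with a well-nested one, and this normalization can be done without increasing size or arity and without leaving any of the above fragments. The next lemma records how much history a formula can see.

\begin{lemma}\label{lem:suffix}
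Let $\phi$ have arity at most $k$, and let $s$ be a valuation in some model.
\begin{enumerate}
\item If $|s|\geq k$, then $s$ and $\last_k(s)$ agree on $\phi$.
\item If $\phi$ is modal and $|s|\geq k-1\geq1$, then $s$ and $\last_{k-1}(s)$ agree on $\phi$.
\item If $\phi$ is well nested, then $s$ and $\last(s)$ agree on $\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
An occurrence at depth $d$ of a symbol of arity $r$ reads only entries appended by modalities and, if $r>d$, the last $r-d$ entries of $s$. In the three cases, $r-d$ is at most $k$, $k-1$ and $1$, respectively.
\end{proof}

\subsection{Frame Validity}

\begin{definition}
A formula $\phi$ is \defstyle{valid} on $\fF$, written $\fF\Vdash\phi$, if $\mA,a\models\phi$ for every model $\mA$ over $\fF$ and every point $a$. A set of formulas \defstyle{defines} the class of frames on which all its members are valid. A class is \defstyle{definable} in a language if some set of formulas of that language defines it. Two formulas are \defstyle{frame-equivalent} if they are valid on the same frames.
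\end{definition}

\begin{proposition}\label{prop:pres}
Validity of $\ppml$-formulas is preserved under generated subframes, disjoint unions and bounded morphic images.
\end{proposition}
\begin{proof}
Let $f:\fG\to\fF$ be a bounded morphism and $\mA$ a model over $\fF$. Define its pullback $\mB$ over $\fG$ by $R^\mB=\{t\mid f(t)\in R^\mA\}$, applying $f$ entrywise. By induction, $\mB,s\models\phi$ iff $\mA,f(s)\models\phi$ for all $\phi\in\ppml$. For surjective $f$, this gives the claim about images. For the inclusion of a component, it gives the claim about disjoint unions. For generated subframes, note that every model over the subframe is a pullback along the inclusion.
\end{proof}

The valuation semantics of~\cite{FFGT26} suggests a second notion: write $\fF\vval\phi$ if $\phi$ holds at every valuation of every model over $\fF$. This notion is not preserved under disjoint unions. For binary $R$, the formula $R\to\Diamond R$ is $\vval$-valid on a single reflexive point, but not on two disjoint copies of it. There is no other difference.

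\begin{proposition}\label{prop:val}
A class of frames is $\ppml$-definable if and only if it is closed under disjoint unions and is defined by a set of $\ppml$-formulas with respect to $\vval$.
\end{proposition}
\begin{proof}
For well-nested formulas, $\Vdash$ and $\vval$ coincide by Lemma~\ref{lem:suffix}(3). Together with Prop.~\ref{prop:pres}, this gives the left-to-right direction.

Now let $\phi\in\ppml$ have arity at most $k$. For $1\leq\ell\leq n\leq k$, define $\phi_{n,\ell}$ by treating each occurrence at depth $d$ of a symbol $R$ of arity $r$ as follows. Keep it if $r\leq\ell+d$. Replace it by a fresh symbol $R_d$ of arity $\ell+d$ if $\ell+d<r\leq n+d$. Replace it by $\bot$ otherwise. Put $\phi^*=\bigwedge_{n,\ell}\Box^{\ell-1}\phi_{n,\ell}$.

Let $s$ be a valuation of length $n$, let $t$ be its longest suffix that is a chain, and let $\ell=|t|$. When $\phi$ is evaluated at $s$, occurrences of the first kind are tested on chains. Those of the second kind are tested on tuples $\last_r(st')$, where $tt'$ is a chain and $|t'|=d$. Such a tuple is not a chain, and $tt'$ can be recovered from it as its longest suffix that is a chain. So the values of $R$ on these tuples can be chosen independently of each other and of its values on chains, just like the values of $R_d$ on the chains $tt'$. Hence $\phi$ can be falsified at $s$ iff $\phi_{n,\ell}$ can be falsified at $t$.

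By Lemma~\ref{lem:suffix}(1), only valuations of length at most $k$ matter, so $\fF\Vdash\phi^*$ implies $\fF\vval\phi$. The converse holds if every point has a non-predecessor, since then every chain $t$ arises from some $s$ of any prescribed length $n\geq|t|$. This is the case in $\fF\uplus\fF$. Finally, let $\Gamma$ define $\cK$ with respect to $\vval$, with $\cK$ closed under disjoint unions, and let $\Gamma^*=\{\phi^*\mid\phi\in\Gamma\}$. If $\fF\Vdash\Gamma^*$, then $\fF\in\cK$. If $\fF\in\cK$, then $\fF\uplus\fF\Vdash\Gamma^*$, and so $\fF\Vdash\Gamma^*$ by Prop.~\ref{prop:pres}.
\end{proof}

From now on, validity and satisfiability always refer to points.

\section{The Collapse of Arity}
\label{sec:collapse}

\subsection{Trading an Argument Place for Counting}

Write $\phi\approx\psi$ if, for every frame $\fF$ and point $a$, the formula $\phi$ holds at $a$ in some model over $\fF$ exactly when $\psi$ does. In that case $\neg\phi$ and $\neg\psi$ are frame-equivalent.

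Our first lemma removes one argument place. Given a $(k-1)$-tuple $t$, we are free to choose the $k$-ary atoms of $tb$ separately for each successor $b$ of $\last(t)$. Whether some choice meets the demands placed on $t$ depends only on which kinds of successors exist, and on whether there are enough of each kind.

\begin{lemma}\label{lem:lower}
Let $k\geq2$. From a c-positive formula $\phi$ of arity at most $k$, one can compute a c-positive formula $\phi'\approx\phi$ of arity at most $k-1$ and size $2^{O(|\phi|^2)}$.
\end{lemma}
\begin{proof}
We may assume that $\phi$ is well nested. Let $m=|\phi|$, and let $D$ be the set of modal formulas having an occurrence in $\phi$ at depth at least $k-2$. For each $\theta\in D$, take a fresh symbol $Q_\theta$ of arity $k-1$. If $\theta\in D$ is $\Box\psi$ or $\Diamond_n\psi$, let $B_\theta$ result from $\psi$ by replacing each maximal modal subformula $\theta'$ by $Q_{\theta'}$. Let $\phi^\circ$ result from $\phi$ by replacing each occurrence of a modal formula $\theta$ at depth exactly $k-2$ by $Q_\theta$. Since $k$-ary symbols occur only at depth at least $k-1$, none remains in $\phi^\circ$. The new symbols occur only positively in $\phi^\circ$ and in the $B_\theta$.

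Let $H$ be the set of $k$-ary symbols of $\phi$, and let $L$ consist of its other symbols and the $Q_\theta$. Then $|L|+|H|\leq m$. Each $B_\theta$ is a propositional formula over $L\cup H$, so it is true or false under each pair $(\lambda,\eta)$ with $\lambda\subseteq L$ and $\eta\subseteq H$. Put $\widehat\lambda=\bigwedge_{R\in\lambda}R\land\bigwedge_{R\in L\setminus\lambda}\neg R$.

Let $T\subseteq D$. Call a pair \emph{$T$-safe} if it satisfies $B_\theta$ for every $\theta\in T$ that begins with $\Box$. A \emph{$T$-plan} is a sequence $\pi$ of at most $m$ $T$-safe pairs, repetitions allowed, such that for every $\theta\in T$ that begins with $\Diamond_n$, at least $n$ entries of $\pi$ satisfy $B_\theta$. Let $\pi(\lambda)$ be the number of entries with first component $\lambda$. Define
\begin{align*}
\chi_T&=\Box\Big(\bigvee_{(\lambda,\eta)\ T\text{-safe}}\widehat\lambda\Big)\ \land\ \bigvee_{\pi\text{ a $T$-plan}}\ \bigwedge_{\lambda:\,\pi(\lambda)>0}\Diamond_{\pi(\lambda)}\widehat\lambda,\\
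\chi&=\bigwedge_{T\subseteq D}\Big(\chi_T\lor\bigvee_{\theta\in T}\neg Q_\theta\Big),\qquad\qquad
\phi'=\phi^\circ\land\bigwedge_{k-2\leq d<m}\Box^d\chi .
\end{align*}
This formula is c-positive and uses only symbols of $L$. There are at most $2^m$ sets $T$, at most $2^m$ pairs, and at most $(m+1)2^{m^2}$ plans for each $T$, which gives the size bound.

\smallskip\noindent\textbf{From $\phi$ to $\phi'$.}
Suppose that $\mA,a\models\phi$. Interpret $Q_\theta$ as $\{t\in A^{k-1}\mid t\models\theta\}$. By Lemma~\ref{lem:suffix}(2), $Q_\theta$ and $\theta$ agree on all valuations of length at least $k-1$. Hence $a\models\phi^\circ$, and $B_\theta$ agrees with the body of $\theta$ on those valuations.

Let $|s|\geq k-1$, and suppose that $s\models Q_\theta$ for all $\theta\in T$. For each successor $b$ of $\last(s)$, the symbols of $L$ and of $H$ true at $sb$ form a $T$-safe pair. So the first conjunct of $\chi_T$ holds at $s$. Choose $n$ witnesses for each $\Diamond_n\psi\in T$. Altogether at most $m$ distinct points are chosen. Their pairs form a $T$-plan, and the points witness the corresponding disjunct. Thus $s\models\chi_T$. It follows that $\chi$ holds at all valuations of length at least $k-1$, and so $a\models\phi'$.

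\smallskip\noindent\textbf{From $\phi'$ to $\phi$.}
Suppose that $\mA,a\models\phi'$. We reinterpret the symbols of $H$, which does not affect $\phi'$ or $\chi$. Let $t\in A^{k-1}$ satisfy $\chi$, and let $T=\{\theta\in D\mid t\models Q_\theta\}$. Then $t\models\chi_T$. Choose a $T$-plan $(\lambda_1,\eta_1),\ldots,(\lambda_p,\eta_p)$ whose disjunct holds at $t$. Distinct formulas $\widehat\lambda$ are incompatible, so there are \emph{distinct} successors $b_1,\ldots,b_p$ of $\last(t)$ with $tb_i\models\widehat{\lambda_i}$. Let the symbols of $H$ true of $tb_i$ be those in $\eta_i$. For every other successor $b$, the first conjunct of $\chi_T$ gives a $T$-safe pair $(\lambda,\eta)$ with $tb\models\widehat\lambda$; let the symbols of $H$ true of $tb$ be those in $\eta$. A $k$-tuple extends only one $t$, so these choices do not conflict. The remaining $k$-tuples are treated arbitrarily. We obtain:
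\begin{itemize}
\item[$(*)$] If $t\in A^{k-1}$ satisfies $\chi\land Q_\theta$, then $tb\models B_\theta$ for all successors $b$ of $\last(t)$ when $\theta$ begins with $\Box$, and for at least $n$ of them when $\theta$ begins with $\Diamond_n$.
\end{itemize}

We claim that if a modal formula $\theta$ occurs in $\phi$ at depth $d\geq k-2$, and $s$ is a chain of length $d+1$ starting at $a$, then $s\models Q_\theta$ implies $s\models\theta$. The proof is by induction on $\theta$. As $d<m$, we have $s\models\chi$. By Lemma~\ref{lem:suffix}(1), $(*)$ applies to $t=\last_{k-1}(s)$, and $sb$ agrees with $tb$ on $B_\theta$. The symbols $Q_{\theta'}$ in $B_\theta$ occur positively and stand for occurrences at depth $d+1$. So, by the inductive hypothesis, the body of $\theta$ holds at $sb$ for every successor $b$ with $sb\models B_\theta$. This proves the claim. Its case $d=k-2$, together with $a\models\phi^\circ$, gives $a\models\phi$.
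\end{proof}

Conversely, as long as two argument places are available, counting can be eliminated by letting each valuation number its own witnesses.

\begin{lemma}\label{lem:uncount}
Let $k\geq2$. From a c-positive formula $\phi$ of arity at most $k$, one can compute a $\ppml$-formula $\phi'\approx\phi$ of arity at most $k$ and size $O(|\phi|^2)$.
\end{lemma}
\begin{proof}
For each occurrence of a subformula $\Diamond_n\psi$, say at depth $d$, take fresh symbols $W_1,\ldots,W_n$ of arity $r=\min(k,d+2)$. Working from the inside out, replace the occurrence by
\[
\bigwedge_{i\leq n}\Diamond\Big(W_i\land\bigwedge_{j<i}\neg W_j\Big)\ \land\ \Box\Big(\psi'\lor\bigwedge_{i\leq n}\neg W_i\Big),
\]
where $\psi'$ is the result of the replacements inside $\psi$. The size bound is clear. The $n$ diamonds need distinct witnesses, all of which satisfy $\psi'$. By induction and c-positivity, $\phi'$ implies $\phi$.

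Conversely, let $\mA,a\models\phi$, and consider an occurrence as above. For each $t\in A^{r-1}$ with $t\models\Diamond_n\psi$, choose distinct witnesses $b_1,\ldots,b_n$ and put $tb_i$ in $W_i$. Put nothing else in these relations. If $|s|=d+1$ and $t=\last_{r-1}(s)$, then either $s=t$ or $|t|=k-1$. In both cases $sb$ and $tb$ agree on $\psi$, and they also agree on the $W_i$. By induction, whenever an occurrence at depth $d$ holds at a valuation of length $d+1$, so does its replacement. Hence $a\models\phi'$.
\end{proof}

\begin{theorem}[Collapse]\label{th:collapse}
Fix $k\geq2$, and let $\phi$ be a $\ppml$-formula of arity at most $k$ and size $m$.
\begin{enumerate}
\item For $2\leq j<k$, $\phi$ is frame-equivalent to a $\ppml$-formula of arity at most $j$ and size at most $\exp_{k-j}(O(m^2))$.
\item $\phi$ is frame-equivalent to a $\gml^-$-formula of size at most $\exp_{k-1}(O(m^2))$.
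\end{enumerate}
Conversely, every $\gml^-$-formula is frame-equivalent to a $\ppml$-formula of arity at most $2$ and quadratic size. All translations are computable. In particular, $\ppml$, its fragment of arity at most $2$, and $\gml^-$ define the same classes of frames.
\end{theorem}
\begin{proof}
Write $\neg\phi$ in c-positive form. For (1), apply Lemma~\ref{lem:lower} $k-j$ times, then Lemma~\ref{lem:uncount} once, and negate. For (2), apply Lemma~\ref{lem:lower} $k-1$ times and negate. The bounds follow because, for $i\geq1$, a polynomial in $\exp_i(O(m^2))$ is again bounded by $\exp_i(O(m^2))$. The converse is Lemma~\ref{lem:uncount} with $k=2$.
\end{proof}

\subsection{The Cost of the Collapse}

We now show that no exponential can be saved. Call a coloring $c$ of the increasing $i$-tuples over $\{1,\ldots,N\}$ \defstyle{proper} if $c(x_1\ldots x_i)\neq c(x_2\ldots x_{i+1})$ whenever $x_1<\cdots<x_{i+1}$. These are the colorings of the shift graphs of Erd\H{o}s and Hajnal~\cite{EH68}. The following bound is standard; we recall its proof by the color reduction of Cole and Vishkin~\cite{CV86}.

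\begin{lemma}\label{lem:shift}
Let $k\geq1$, $n\geq2$ and $N=4\exp_{k-1}(n)$. The increasing $k$-tuples over $\{1,\ldots,N\}$ have a proper coloring with $4n$ colors.
\end{lemma}
\begin{proof}
The $1$-tuples have a proper coloring with $N$ colors. Suppose that $c$ properly colors the $i$-tuples with $4\cdot2^y$ colors, where $y\geq2$, and view the colors as strings of $y+2$ bits. Give $x_1\ldots x_{i+1}$ the color $(p,e)$, where $p$ is the first position at which $c(x_1\ldots x_i)$ and $c(x_2\ldots x_{i+1})$ differ, and $e$ is bit $p$ of the former. If $x_2\ldots x_{i+2}$ had the same color, bit $p$ of $c(x_2\ldots x_{i+1})$ would both differ from $e$ and equal $e$. So the new coloring is proper, and it uses $2(y+2)\leq4y$ colors. Apply this step $k-1$ times.
\end{proof}

A short formula of arity $k$ can assert that such a coloring exists, and thereby exclude loops. A $\gml$-formula, in contrast, cannot notice a well-placed loop in a long linear order. A loop-insertion argument of this kind, for ungraded formulas, appears in~\cite[Lemma~6.2]{Zeng26}.

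\begin{theorem}\label{th:lower}
Fix $k\geq2$. There are $\ppml$-formulas $\delta_n$ $(n\geq2)$ of arity $k$ and size $O(n)$ such that the following holds for every formula $\psi$ that is valid on the same finite frames as $\delta_n$.
\begin{enumerate}
\item If $\psi\in\gml$, then $|\psi|\geq\exp_{k-1}(n)$.
\item If $\psi\in\ppml$ has arity at most $j$, where $2\leq j<k$, then $|\psi|\geq\exp_{k-j}(\Omega(n))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $k$-ary symbols $R_1,\ldots,R_{4n}$, and let $\delta_n$ be the negation of
\[
\Diamond\Box\bot\ \land\ \Diamond(\Diamond\top\land\Box\Diamond\top)\ \land\ \Box\Big(\Diamond\Box\bot\to\Box^{k-1}\bigvee_{i\leq4n}(R_i\land\Box\neg R_i)\Big).
\]
Let $N=4\exp_{k-1}(n)$. The frame $\fT$ consists of the strict linear order $(\{1,\ldots,N\},<)$, a separate reflexive point $o$, and a root $w$ whose successors are $o,1,\ldots,N$. For $1<x<N$, let $\fT^x$ be $\fT$ with a loop added at $x$.

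Interpreting the $R_i$ as the color classes of Lemma~\ref{lem:shift} makes the displayed formula true at $w$. So $\fT\nVdash\delta_n$. On the other hand, $\fT^x\Vdash\delta_n$. Indeed, the first conjunct fails at $o$. The second fails at $1,\ldots,N$, since each successor of these points either is the dead end $N$ or sees it. The third fails at $w$, since along the chain $wx\ldots x$ it requires some $R_i$ to be both true and false of $(x,\ldots,x)$.

For (1), take a model over $\fT$ in which $\psi$ fails somewhere, and suppose that $|\psi|<N-2$. The successor sets of $1,\ldots,N$ decrease, so each modal subformula of $\psi$ changes its truth value at most once along this sequence. Hence there is an $x$ with $1<x<N$ such that $x-1$ and $x$ agree on all modal subformulas. The successors of $x$ in $\fT^x$ are exactly the successors of $x-1$ in $\fT$. By induction, adding the loop changes the truth value of no subformula at any point. Thus $\fT^x\nVdash\psi$, a contradiction. So $|\psi|\geq N-2\geq\exp_{k-1}(n)$.

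For (2), Thm.~\ref{th:collapse}(2) turns $\psi$ into a frame-equivalent $\gml$-formula of size at most $\exp_{j-1}(c|\psi|^2)$, for a constant $c$. By (1), $c|\psi|^2\geq\exp_{k-j}(n)$.
\end{proof}

\subsection{Transfer of Decidability}

The collapse also has consequences for satisfiability over a fixed class. For $\fF=(A,E)$ and $n\geq1$, let $\fF\times n$ be the frame on $A\times\{1,\ldots,n\}$ with $(a,i)\prec(b,j)$ iff $a\prec b$. The projection onto $\fF$ preserves and reflects edges, so both frames satisfy the same first-order sentences without equality. A language has the \defstyle{finite model property} over $\cK$ if each of its formulas satisfiable on a frame of $\cK$ is satisfiable on a finite frame of $\cK$.

\begin{corollary}\label{cor:transfer}
Let $\cK$ be closed under $\fF\mapsto\fF\times n$ for all $n$; for instance, let $\cK$ be axiomatized in first-order logic without equality. Then satisfiability over $\cK$ is decidable for $\ppml$ iff it is decidable for $\bml$, and $\ppml$ has the finite model property over $\cK$ iff $\bml$ does.
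\end{corollary}
\begin{proof}
Given $\phi\in\ppml$, use Lemma~\ref{lem:lower} to compute a c-positive $\gml$-formula $\psi\approx\phi$. Let $n\geq1$ bound its grades, and let $\psi^\flat\in\bml$ result from lowering all grades to $1$. By c-positivity, $\psi$ implies $\psi^\flat$. Conversely, if $\psi^\flat$ holds at $a$ in a model over $\fF$, then by induction $\psi$ holds at every $(a,i)$ in the pullback to $\fF\times n$, since each witness now has $n$ copies. So $\phi$ and $\psi^\flat$ are equisatisfiable over $\cK$, and also over the finite members of $\cK$. The remaining implications hold because $\bml\subseteq\ppml$.
\end{proof}

For example, $\ppml$ is decidable and has the finite model property over transitive frames, over preorders and over symmetric frames.

\section{Between Basic and Graded Modal Logic}
\label{sec:between}

Thm.~\ref{th:collapse} leaves two questions. Can the arity be lowered to $1$? And is closure under bounded morphic images all that separates $\ppml$ from $\gml$? We answer both negatively, with one family of frames. For $d\geq2$, the frame $\fD_d$ consists of a root $w$, the $d$-element subsets of $\N$, which we call \defstyle{lines}, and the natural numbers. The root sees all lines, each line sees its elements, and the numbers are dead ends.

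\subsection{Separation from $\bml$}

Let $\cM_d$ be the first-order class of frames in which every point that has a successor has one with at most $d$ successors. These classes show that, although large arities are dispensable, the number of non-unary symbols cannot be bounded.

\begin{theorem}\label{th:symbols}
Let $n\geq0$ and $d=2^n$. The class $\cM_d$ is defined by a $\ppml$-formula with $n+1$ binary symbols. It is not defined by any set of $\ppml$-formulas each of which has at most $n$ non-unary symbols, whatever their arities. In particular, $\cM_1$ is not $\bml$-definable.
\end{theorem}
\begin{proof}
As $d+1\leq2^{n+1}$, there are distinct complete conjunctions of literals $\kappa_0,\ldots,\kappa_d$ over $n+1$ binary symbols. Put
\[
\mu_d=\Diamond\top\to\Diamond\bigvee_{i\leq d}\Box\neg\kappa_i .
\]
If a point has at most $d$ successors, some $\kappa_i$ holds on none of its outgoing edges. So $\mu_d$ is valid on $\cM_d$. Conversely, suppose that $x$ has successors, and that each of them has more than $d$ successors. Edges with different sources are different, so we can make every $\kappa_i$ true on some edge leaving each successor of $x$. This falsifies $\mu_d$ at $x$.

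Since $\fD_{d+1}\notin\cM_d$, any set defining $\cM_d$ contains a formula $\phi$ that fails at some point $x$ of a model over $\fD_{d+1}$. The subframes generated by points other than $w$ are in $\cM_d$, so $x=w$. Suppose that $\phi$ has at most $n$ non-unary symbols. Choose a line $\ell$ whose elements agree on the unary symbols of $\phi$. Since $|\ell|>2^n$, there are distinct $z,z'\in\ell$ such that $w\ell z$ and $w\ell z'$ agree on all symbols of $\phi$. Both valuations end in dead ends, so they agree on all subformulas of $\phi$. Hence $\phi$ still fails at $w$ after deleting the edge $(\ell,z')$. But the resulting frame is in $\cM_d$, a contradiction.
\end{proof}

McKinsey's axiom with a binary atom is equivalent to $\Diamond\top\land\mu_1$. This proves the correspondence stated in the introduction.

\subsection{Separation from $\gml$}

By Thm.~\ref{th:collapse} and Prop.~\ref{prop:pres}, every $\ppml$-definable class is $\gml$-definable and closed under bounded morphic images. The converse would be a natural preservation theorem, saying that positive counting can be eliminated whenever validity is preserved under such images. It is false.

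\begin{definition}
Let $\cL$ be the class of frames in which every point $x$ satisfies the following.
\begin{description}
\item[(pairs)] If $z\neq z'$ are both reachable from $x$ in two steps, then $x$ has a successor all of whose successors lie in $\{z,z'\}$.
\item[(not two)] If $x$ has a successor, then it has one that does not have exactly two successors.
\end{description}
\end{definition}

\begin{theorem}\label{th:graded}
The class $\cL$ is defined by a first-order sentence and by a $\gml$-formula, and it is closed under generated subframes, disjoint unions and bounded morphic images. Every $\ppml$-formula valid on $\cL$ is valid on $\fD_2$, but $\fD_2\notin\cL$. Hence $\cL$ is not $\ppml$-definable.
\end{theorem}
\begin{proof}
Both conditions are first-order. Condition (pairs) is defined by the $\bml$-formula
\[
\Diamond\Diamond(p\land q)\land\Diamond\Diamond(p\land\neg q)\to\Diamond\Box p .
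\]
Indeed, the antecedent provides two distinct points in $p$, so (pairs) makes the formula valid. For the converse, interpret $p$ as $\{z,z'\}$ and $q$ as $\{z\}$. Condition (not two) is defined by $\Diamond\top\to\Diamond(\neg\Diamond_2\top\lor\Diamond_3\top)$.

Both conditions concern only the subframe generated by $x$, which gives closure under generated subframes and disjoint unions. Let $f:\fG\to\fF$ be a surjective bounded morphism with $\fG\in\cL$. Then $\fF$ satisfies (pairs) by Prop.~\ref{prop:pres}. Suppose that $f(x)$ has a successor, so that $x$ has one too. Recall that $f$ maps the successors of any $y$ onto those of $f(y)$. If $f$ is injective on the points reachable from $x$ in two steps, it therefore sends a witness of (not two) for $x$ to a witness for $f(x)$. Otherwise, $f(z)=f(z')$ for two such points $z\neq z'$. Let $y$ be the successor of $x$ given by (pairs). Then $f(y)$ has at most one successor, so it is the required witness. Thus $\fF\in\cL$.

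The root of $\fD_2$ violates (not two). For the remaining claim it is enough, by Thm.~\ref{th:collapse}, to show that a c-positive $\gml$-formula $\psi$ satisfiable on $\fD_2$ is satisfiable on a frame of $\cL$. Take a model over $\fD_2$ in which $\psi$ holds somewhere, and choose three numbers $z_1,z_2,z_3$ that agree on the symbols of $\psi$. Add $\{z_1,z_2,z_3\}$ as a new line seen by $w$, satisfying the same symbols as $\{z_1,z_2\}$. The new frame is in $\cL$. The three dead ends agree on all subformulas of $\psi$. So, by induction and c-positivity, every subformula true at $\{z_1,z_2\}$ is true at the new line. By a second induction, every subformula true at $w$ remains true there. The other old points are unaffected, so $\psi$ still holds somewhere.
\end{proof}

\section{Goldblatt--Thomason-style Characterization Theorem}
\label{sec:gt}

\subsection{The Limits of Ultrafilter Extensions}

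We now look for the closure condition that, together with those of Prop.~\ref{prop:pres}, characterizes the $\ppml$-definable elementary classes. Reflection of the classical ultrafilter extension is too strong a requirement: by the Goldblatt--Thomason theorem and Thm.~\ref{th:symbols}, it fails for $\cM_1$. Reflection of the extension defined in~\cite{FFGT26} is too weak.

\begin{example}\label{ex:ue}
The points of that extension are the ultrafilters over the set of valuations, and $u\prec v$ holds iff $\{s\mid sa\in X\text{ for some successor $a$ of }\last(s)\}\in u$ for all $X\in v$. No point $u$ is reflexive, as one sees by taking for $X$ the valuations of even length or those of odd length, whichever set is in $u$. Consider the elementary class of frames in which every point has a reflexive successor. It is closed under the three operations of Prop.~\ref{prop:pres}, and it reflects this extension vacuously.

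However, it is not $\gml$-definable, and hence not $\ppml$-definable. In a model over $(\N,<)$, all modal subformulas of a $\gml$-formula have constant truth values from some $x_0$ on. As in the proof of Thm.~\ref{th:lower}, adding loops at all $x>x_0$ changes no truth value, and it produces a frame of the class.
\end{example}

There is a general obstacle behind these failures. The classical proof shows that the ultrafilter extension of a frame has the two properties below, with $\bml$ in place of $\ppml$. For $\ppml$, no construction that returns a frame has both.

\begin{proposition}\label{prop:noext}
There is no frame $\fH$ such that
\begin{enumerate}
\item every $\ppml$-formula valid on $\fH$ is valid on $\fD_2$, and
\item $\fH$ belongs to every elementary class that is closed under generated subframes, disjoint unions and bounded morphic images, and whose valid $\ppml$-formulas are all valid on $\fD_2$.
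\end{enumerate}
\end{proposition}
\begin{proof}
By Thm.~\ref{th:graded}, condition (2) applies to $\cL$. It also applies to the class of frames in which every successor of every point has at most two successors, which contains $\fD_2$. The intersection of these classes is contained in $\cM_1$. So (2) gives $\fH\Vdash\mu_1$, whereas $\fD_2\nVdash\mu_1$.
\end{proof}

\subsection{Ultrafilters over Edges}

We avoid the obstacle by allowing parallel edges. Given a frame $\fF=(A,E)$, let $\src,\tgt:E\to A$ be the two projections. For a set $S$, let $\beta S$ be the set of ultrafilters over $S$.

\begin{definition}
The multigraph $\beta\fF$ has $\beta A$ as its set of vertices and $\beta E$ as its set of edges. An edge $U\in\beta E$ has \defstyle{source} $\{X\subseteq A\mid\src^{-1}[X]\in U\}$ and \defstyle{target} $\{X\subseteq A\mid\tgt^{-1}[X]\in U\}$.
\end{definition}

As in~\cite{FFGT26}, we thus take ultrafilters over sequences, but only over chains of length $1$ and $2$, and the latter serve as edges. There is an edge from $u$ to $v$ iff $E$ meets $X\times X'$ for all $X\in u$ and $X'\in v$. So the classical ultrafilter extension is what remains of $\beta\fF$ when parallel edges are identified.

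\begin{lemma}\label{lem:lift}
Let $u\in\beta A$ and $Y\subseteq E$. Some edge $U\in\beta E$ with source $u$ contains $Y$ iff $\src[Y]\in u$.
\end{lemma}
\begin{proof}
If $Y\in U$, then its superset $\src^{-1}[\src[Y]]$ is in $U$, so $\src[Y]$ belongs to the source of $U$. Conversely, let $\src[Y]\in u$. The sets $Y\cap\src^{-1}[X]$ for $X\in u$ are nonempty and closed under finite intersections. Any ultrafilter containing them contains $Y$ and has source $u$.
\end{proof}

\begin{definition}\label{def:image}
A frame $\fF=(A,E)$ is an \defstyle{edge-ultrafilter image} of a frame $\fG=(B,E')$ if there are a surjection $f:B\to\beta A$ and a map $h:E'\to\beta E$ satisfying the following.
\begin{description}
\item[(forth)] For all $(b,b')\in E'$, the edge $h(b,b')$ has source $f(b)$ and target $f(b')$.
\item[(back)] For all $b\in B$ and all $U\in\beta E$ with source $f(b)$, there is a successor $b'$ of $b$ with $h(b,b')=U$.
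\end{description}
\end{definition}

For finite $\fF$, this just says that $\fF$ is a bounded morphic image of $\fG$. The definition does not mention longer chains, and it is the collapse theorem that makes it adequate for all arities.

\begin{proposition}\label{prop:image}
Validity of $\ppml$-formulas is preserved under edge-ultrafilter images.
\end{proposition}
\begin{proof}
Let $\fF,\fG,f,h$ be as in Def.~\ref{def:image}, and let $\fF\nVdash\phi$. By Thm.~\ref{th:collapse}, we may assume that $\phi$ has arity at most $2$. Let $\phi$ fail at the point $a_0$ of a model $\mA$ over $\fF$. Define $\mB$ over $\fG$ by
\[
P^\mB=\{b\in B\mid P^\mA\in f(b)\},\qquad R^\mB=\{e\in E'\mid R^\mA\cap E\in h(e)\}
\]
for unary $P$ and binary $R$. Write $\ext\psi_1=\{a\in A\mid\mA,a\models\psi\}$ and $\ext\psi_2=\{(a,a')\in E\mid\mA,aa'\models\psi\}$. We show, by induction on $\psi\in\ppml$ of arity at most $2$, that
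\begin{align}
\mB,b\models\psi&\quad\text{iff}\quad\ext\psi_1\in f(b)&&\text{for all }b\in B,\label{eq:one}\\
\mB,bb'\models\psi&\quad\text{iff}\quad\ext\psi_2\in h(b,b')&&\text{for all }(b,b')\in E'.\label{eq:two}
\end{align}
The Boolean cases follow from the ultrafilter laws, and $\Box$ is treated as $\neg\Diamond\neg$. For a binary symbol, \eqref{eq:two} holds by definition and both sides of \eqref{eq:one} are false. If $\psi$ is a unary symbol or begins with $\Diamond$, its truth depends only on the last point, by Lemma~\ref{lem:suffix}. Then $\ext\psi_2=\tgt^{-1}[\ext\psi_1]$, so \eqref{eq:two} follows from \eqref{eq:one} and (forth). For a unary symbol, \eqref{eq:one} holds by definition.

It remains to prove \eqref{eq:one} for $\Diamond\psi$. By the inductive hypothesis, $b\models\Diamond\psi$ iff $\ext\psi_2\in h(b,b')$ for some successor $b'$ of $b$. By (forth) and (back), this holds iff some edge with source $f(b)$ contains $\ext\psi_2$. By Lemma~\ref{lem:lift}, this holds iff $\src[\ext\psi_2]=\ext{\Diamond\psi}_1$ is in $f(b)$.

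Finally, choose $b$ such that $f(b)$ is the principal ultrafilter at $a_0$. By \eqref{eq:one}, $\phi$ fails at $b$.
\end{proof}

\subsection{The Characterization}

We need two known facts. First, the standard translation expresses the truth of a well-nested $\ppml$-formula at a point by a first-order formula with one free variable~\cite{FG,FFGT26}. Second, every structure, in a signature of any size, has an $\omega$-saturated elementary extension~\cite{CK90}. In such an extension, every finitely satisfiable set of formulas in one variable over finitely many parameters is realized.

\begin{theorem}\label{th:gt}
An elementary class of frames is $\ppml$-definable if and only if it is closed under generated subframes, disjoint unions and edge-ultrafilter images.
\end{theorem}
\begin{proof}
The left-to-right direction is given by Prop.~\ref{prop:pres} and Prop.~\ref{prop:image}. For the converse, let $\cK$ be an elementary class with the three closure properties, and let $\Gamma$ be the set of $\ppml$-formulas valid on $\cK$. Let $\fF=(A,E)$ validate $\Gamma$. We show that $\fF$ is an edge-ultrafilter image of a frame in $\cK$.

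Consider the signature with a unary symbol $P_X$ for each $X\subseteq A$ and a binary symbol $R_Y$ for each $Y\subseteq E$. Let $\mA$ be the model over $\fF$ that interprets $P_X$ as $X$ and $R_Y$ as $Y$. Fix $u\in\beta A$, and let $\Delta_u$ be the set of well-nested $\ppml$-formulas $\phi$ in this signature with $\{a\mid\mA,a\models\phi\}\in u$. This set is closed under conjunction. Each $\phi\in\Delta_u$ is satisfiable on $\fF$, and hence on some frame of $\cK$, since otherwise a renaming of $\neg\phi$ would belong to $\Gamma$. Apply compactness to the axioms of $\cK$ and the standard translation of $\Delta_u$. We obtain a model $\mB_u$ over a frame of $\cK$ and a point $b_u$ satisfying $\Delta_u$. Passing to an elementary extension, we may assume that $\mB_u$ is $\omega$-saturated. Let $\fG_u\in\cK$ be the subframe generated by $b_u$.

If a well-nested formula $\chi$ holds at all points of $\mA$, then $\Box^n\chi\in\Delta_u$ for every $n$, by Lemma~\ref{lem:suffix}(3). By the same lemma, $\chi$ then holds in $\mB_u$ at all points of $\fG_u$. This applies to the following formulas, for all $X,X'\subseteq A$ and $Y,Y'\subseteq E$:
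\begin{align}
&P_A,\quad P_{A\setminus X}\leftrightarrow\neg P_X,\quad P_{X\cap X'}\leftrightarrow(P_X\land P_{X'}),\label{ax:points}\\
&\Box R_E,\quad\Box(R_{E\setminus Y}\leftrightarrow\neg R_Y),\quad\Box\big(R_{Y\cap Y'}\leftrightarrow(R_Y\land R_{Y'})\big),\label{ax:edges}\\
&P_X\to\Box R_{\src^{-1}[X]},\quad\Box(P_X\to R_{\tgt^{-1}[X]}),\label{ax:forth}\\
&P_{\src[Y]}\to\Diamond R_Y.\label{ax:back}
\end{align}
For points $b$ and edges $(b,b')$ of $\fG_u$, put
\[
f_u(b)=\{X\mid\mB_u,b\models P_X\},\qquad h_u(b,b')=\{Y\mid\mB_u,bb'\models R_Y\}.
\]
By \eqref{ax:points} and \eqref{ax:edges}, these are ultrafilters over $A$ and $E$. Since $P_X\in\Delta_u$ for all $X\in u$, we have $f_u(b_u)=u$. By \eqref{ax:forth}, $f_u(b)$ is contained in the source of $h_u(b,b')$, and $f_u(b')$ is contained in its target. Ultrafilters are maximal, so (forth) holds.

For (back), let $U\in\beta E$ have source $f_u(b)$. For each $Y\in U$, Lemma~\ref{lem:lift} gives $\src[Y]\in f_u(b)$, so $b\models\Diamond R_Y$ by \eqref{ax:back}. As $U$ is closed under finite intersections, \eqref{ax:edges} shows that
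\[
\{b\prec x\}\cup\{R_Y(b,x)\mid Y\in U\}
\]
is finitely satisfiable in $\mB_u$. By saturation, it is realized by some $b'$. This point is a successor of $b$, so it lies in $\fG_u$. Moreover $U\subseteq h_u(b,b')$, and hence $U=h_u(b,b')$.

Finally, let $\fG\in\cK$ be the disjoint union of the $\fG_u$ for $u\in\beta A$, and let $f$ and $h$ be the unions of the $f_u$ and of the $h_u$. They satisfy (forth) and (back), and $f$ is surjective because $f(b_u)=u$. Thus $\fF$ is an edge-ultrafilter image of $\fG$, and so $\fF\in\cK$. Therefore $\Gamma$ defines $\cK$.
\end{proof}

\section{Conclusions}
\label{sec:final}

We have determined what the arity of path predicates contributes to frame definability. Passing from unary to binary atoms adds exactly negative counting. Each further argument place defines no new class, but can shorten definitions by one exponential. Among elementary classes, the definable ones are characterized by a version of the Goldblatt--Thomason theorem in which the ultrafilter extension keeps its parallel edges. Through Thm.~\ref{th:collapse}, this is also a characterization for $\gml^-$, and Thm.~\ref{th:graded} shows that $\gml^-$ does not capture the graded formulas whose validity is preserved under bounded morphic images.

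Several questions remain. One is whether those graded formulas have some other syntactic description. Another concerns Cor.~\ref{cor:transfer}, whose proof copies points: we do not know whether decidability transfers from $\bml$ to $\ppml$ over every elementary class. Lastly, the McKinsey--Lemmon logic needs infinitely many axioms in $\bml$~\cite{GH07}, while its first-order frame condition is defined by one binary instance of McKinsey's axiom. It would be interesting to find a proof system for $\ppml$ in which that single axiom is complete, and more generally a Sahlqvist theory that exploits binary atoms.

\end{document}
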